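\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{Symmetry and Controllability of the Riemann--Liouville\\
Logistic Equation with Zonal Actuators on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Riemann--Liouville logistic diffusion equation of order $\alpha\in(1/2,1]$ on a bounded convex domain of dimension $n\ge2$, with Neumann conditions and finitely many scalar controls acting on disjoint zones. No sign constraint is imposed on controls or states. Suppose that one zone is connected and stays away from the boundary and, if $n\ge3$, that some zone has a convex polyhedral corner. We prove that the system is globally approximately controllable, in any time, if and only if the zones cover the domain and no nontrivial rigid motion preserves the domain and every zone. Thus two suitable zones suffice on every such domain, even on the square, where no finite number of actuators controls the linear equation. For covering zones with a corner, we also determine the closure of the set reachable from rest and all compact regions, interior or on the boundary, that can be controlled in the uniform norm. The proof combines a procedure that erases the fractional memory with unique continuation for waves and the geometry of equidistant partitions.
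\end{abstract}

\section{Introduction}

In practice, a distributed system is driven by a few devices, each with a fixed location and one scalar input. The simplest is the zonal actuator, which acts uniformly on a subset of the domain. One wants to know how many actuators are needed, and where to put them, in order to steer the state on the domain, on a subregion, or on a part of the boundary. For linear time-fractional diffusion these questions are treated in \cite{GCK}. On the whole domain the answer is spectral: there must be at least as many actuators as the multiplicity of any eigenvalue. On a square, no finite number is enough.

Tajani, El Alaoui and Torres \cite{TET} raised the boundary regional problem for Riemann--Liouville systems with a nonlinearity of quadratic growth and $2/3<\alpha\le1$. Their model example is the logistic equation on a square. Their fixed point approach assumes regional controllability of the linear part, and their simulations show a strong dependence on the position of the actuator. This leaves open which arrangements of zones control the logistic equation, and whether the linear part has to be controllable at all.

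For equations of integer order, the saturation method of Agrachev and Sarychev \cite{AS} uses the nonlinearity to create new control directions; see \cite{GHM}, and \cite{Ner} for parabolic equations on tori. Recently, Buffe, Duca and Parada \cite{BDP} treated power nonlinearities, including even ones, on compact manifolds. Their profiles are smooth and separate points, so their number grows with the dimension. This mechanism gives nothing for disjoint zones, because the span of their indicator functions is already closed under multiplication. It also relies on restarting the equation from its current state, which the fractional memory prevents.

The purpose of this paper is to show that, for the logistic equation on a convex domain, a geometric condition replaces the spectral one. Suppose that one zone is connected and interior and, in dimension at least three, that some zone has a convex polyhedral corner. Then the only obstructions to global approximate controllability are an uncovered part of the domain and a symmetry (Theorem~\ref{thm:sym}). For covering zones with a corner, connected or not, we find the closure of the set reachable from rest and a necessary and sufficient condition for boundary regional controllability in the uniform norm (Theorem~\ref{thm:reach}). The results hold for $1/2<\alpha\le1$, and so include the classical Fisher--KPP equation.

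Several ideas come from earlier work. Our saturation step follows the scaling arguments of \cite{GHM,Ner}. A large spatially constant control was used for Burgers equations by Chapouly \cite{Cha}. Recovering distance functions from subspaces filled by waves is the basis of Belishev's boundary control method in inverse problems \cite{BD,KKL}. Equidistant partitions are studied in \cite{KL,Lan,Lyt}; those of the whole plane are classified in \cite{Suk}, and their relation to algebras preserved by the Laplacian on spheres is the subject of \cite{MR}. The obstruction outside the zones is of the classical Keller--Osserman type; compare \cite{FZ}.

Section~\ref{sec:2} describes the system and collects the tools. The main results are stated and proved in Section~\ref{sec:3}. Section~\ref{sec:4} applies them to three configurations, and Section~\ref{sec:5} lists what remains open.

\section{Problem Setting and Preliminaries}
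\label{sec:2}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. The \emph{zones} $D_1,\dots,D_m$ are nonempty, pairwise disjoint open subsets of $\Omega$ whose boundaries have measure zero. Write $\chi_E$ for the indicator function of $E$ and $\mathcal Bu=\sum_i u_i\chi_{D_i}$. For $\alpha\in(1/2,1]$ and $\kappa\in\mathbb R$, consider
\begin{equation}
\label{sys}
\left\{
\begin{array}{ll}
{}^{RL}\mathrm D^\alpha_{0^+}y=\Delta y+\kappa y-y^2+\mathcal Bu(t)&\text{in }\Omega\times(0,T],\\[2pt]
\partial_\nu y=0&\text{on }\partial\Omega\times(0,T],\\[2pt]
\lim_{t\to0^+}\mathrm I^{1-\alpha}y(t)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\mathrm I^\beta$ is convolution on $(0,t)$ with $t^{\beta-1}/\Gamma(\beta)$, $\mathrm I^0$ is the identity, and ${}^{RL}\mathrm D^\alpha_{0^+}=\frac{d}{dt}\mathrm I^{1-\alpha}$. The reaction $Cy(1-y/K)$, with $C,K>0$, reduces to this form by rescaling $y$.

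The state space is the Banach algebra
\[
X=H^1(\Omega)\cap C(\Ob),\qquad \|f\|=\|f\|_\infty+\|\nabla f\|_{L^2}.
\]
The Neumann heat semigroup $S(t)$ is a strongly continuous contraction semigroup on $X$; see \cite{Nit} for $C(\Ob)$. For $t>0$, it maps $L^2(\Omega)$ boundedly into $X$ and depends analytically on $t$. Moreover, $\|S(t)f\|\le C(1+t^{-1/2})\|f\|_\infty$. For $M\in\mathbb R$ and $\alpha<1$, put
\begin{equation}
\label{sub}
P_M(t)=\alpha t^{\alpha-1}\int_0^\infty\theta\,\phi_\alpha(\theta)\,e^{Mt^\alpha\theta}S(t^\alpha\theta)\,d\theta ,
\end{equation}
where $\phi_\alpha$ is the Wright probability density, all of whose moments are finite. For $\alpha=1$, put $P_M(t)=e^{Mt}S(t)$. We write $P=P_0$. The equations $z=P*(Mz+F)$ and $z=P_M*F$ are equivalent, and
\[
\|P_M(t)\|_{\mathcal L(X)}\le p_M(t):=t^{\alpha-1}E_{\alpha,\alpha}(Mt^\alpha).
\]
The Laplace transform of $p_M$ is $(\lambda^\alpha-M)^{-1}$; see \cite{GKMR} for the Mittag-Leffler and Wright functions.

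For $y_0\in X$ and $u\in L^\infty(0,T;\mathbb R^m)$, a \emph{solution} of \eqref{sys} is a function $y\in L^2(0,T;X)$ such that
\[
y=P(\cdot)y_0+P*(\kappa y-y^2+\mathcal Bu).
\]
The condition $\alpha>1/2$ is what makes the square of the initial singularity $t^{\alpha-1}$ integrable. Let $Y_T$ be the Banach space of those $z\in L^2(0,T;X)$ for which $(t-T/2)^{1-\alpha}z(t)$ is bounded and continuous on $(T/2,T]$.

\begin{Lemma}
\label{stab}
For $w\in Y_T$ and $q\in L^2(0,T)$, the equation $z=w+P*(qz-z^2)$ has at most one solution in $L^2(0,T;X)$, and this solution lies in $Y_T$. The pairs $(w,q)$ for which it exists form an open set, on which $(w,q)\mapsto z\in Y_T$ is of class $C^1$.
\end{Lemma}

\begin{proof}
Let $a\in L^2(0,T;X)$. Since $p_0\in L^2(0,T)$, Young's inequality gives $\|P*(az)\|_{L^2}\le C\|a\|_{L^2}\|z\|_{L^2}$. For $t=T/2+\sigma$, splitting the integral at $T/2$ and using the Cauchy--Schwarz inequality gives
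\[
\|P*(az)(t)\|\le C\sigma^{\alpha-1}\|a\|_{L^2}\|z\|_{L^2(0,T/2)}+C\sigma^{2\alpha-3/2}\|a\|_{L^2(T/2,t)}\|z\|_{Y_T}.
\]
As $2\alpha-3/2>\alpha-1$, the map $(a,z)\mapsto P*(az)$ is bounded from $L^2\times Y_T$ to $Y_T$. The norm of $a$ is small on short intervals. Hence the Volterra operator $z\mapsto z-P*(az)$ can be inverted interval by interval, both in $L^2$ and in $Y_T$. Taking $a=q-z$ gives the regularity, and $a=q-z-\tilde z$ gives uniqueness. The implicit function theorem, with $a=q-2z$, gives the rest.
\end{proof}

The same estimates give local existence by contraction, and continuity of solutions of \eqref{sys} for $t>0$. We shall apply the lemma to the auxiliary system
\begin{equation}
\label{ext}
z=P(\cdot)f+P*\big(h+q(t)z-z^2+\mathcal Bv(t)\big),
\end{equation}
with \emph{datum} $f\in X$, \emph{source} $h$, and bounded controls $q(t)\in\mathbb R$, $v(t)\in\mathbb R^m$. Unless a source is mentioned, $h=0$. The term $P(\cdot)f+P*(h+\mathcal Bv)\in Y_T$ depends continuously on $f$, on $h\in L^1(0,T;X)\cap L^2(T/2,T;X)$, and on $v$ under bounded a.e.\ convergence.

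\begin{Lemma}
\label{memory}
Let $\alpha<1$ and $k(t)=\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$. Let $z$ solve \eqref{ext}, without source, on $[0,s]$. An extension of $z$ is again a solution if and only if $z(s+\cdot)$ solves \eqref{ext} with the shifted controls, datum $0$ and source
\[
h(t)=\int_0^sk(s+t-\sigma)z(\sigma)\,d\sigma .
\]
On bounded intervals, $\|h(t)\|\le Ct^{-\alpha}$.
\end{Lemma}

\begin{proof}
Tested against the Neumann eigenfunctions, the equation $z=P(\cdot)f+P*F$ is equivalent to $\mathrm I^{1-\alpha}z(t)=f+\int_0^t(\Delta z+F)$. Direct integration gives
\[
(\mathrm I^{1-\alpha}z)(s+t)=\big(\mathrm I^{1-\alpha}z(s+\cdot)\big)(t)+(\mathrm I^{1-\alpha}z)(s)-\int_0^th ,
\]
which proves the equivalence. The bound holds because $z$ is integrable, and bounded near $s$.
\end{proof}

The next lemma is the usual dual form of finite speed of propagation and the Holmgren--John uniqueness theorem. As $\Omega$ is convex, only interior unique continuation along segments is involved. Throughout, $d$ is the Euclidean distance.

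\begin{Lemma}[See \cite{John,KKL}]
\label{wave}
Let $E\subset\Omega$ be open and nonempty, $r>0$, and $E^r=\{x\in\Omega:d(x,E)<r\}$. The functions $\cos(t\sqrt{-\Delta})f$, with $|t|<r$ and $f\in L^2(E)$, span a dense subspace of $L^2(E^r)$.
\end{Lemma}

\begin{Lemma}[See \cite{BBI,Sch}]
\label{metric}
(i) A map of a compact metric space into itself that does not decrease distances is a surjective isometry. (ii) If a closed set $F\subset\mathbb R^n$ is not convex, then some point has at least two nearest points in $F$.
\end{Lemma}

\begin{definition}
Let $R_T(y_0)$ be the closure in $X$ of the set of final states $y(T)$ of the solutions of \eqref{sys} that exist on $[0,T]$. The system is \emph{approximately controllable} at time $T$ if $R_T(y_0)=X$ for all $y_0\in X$. It is \emph{approximately controllable on a compact set} $\varGamma\subset\Ob$ if, for all $y_0\in X$, the restrictions to $\varGamma$ of the elements of $R_T(y_0)$ are dense in $C(\varGamma)$.
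\end{definition}

Since $X$ is dense in $H^1(\Omega)$, the first property implies approximate controllability in $H^1(\omega)$ and in $H^{1/2}(\varGamma)$, as defined in \cite{TET}, for all interior and boundary regions and all initial data in $X$.

\section{The Global and Boundary Regional Controllability Problems}
\label{sec:3}

\begin{definition}
A partition $\F$ of $\Ob$ into closed sets, called \emph{leaves}, is \emph{equidistant} if, for each leaf $L$, the function $d(\cdot,L)$ is constant on every leaf. A union of leaves is called \emph{saturated}. The partition is \emph{adapted} if it is equidistant and each $\overline{D_i}$ is saturated. We write $X_\F$ for the set of functions in $X$ that are constant on every leaf.
\end{definition}

Let $\Sym$ be the group of rigid motions, reflections included, that preserve $\Omega$ and each $\overline{D_i}$. Its orbits form an adapted partition. We use the following hypotheses.
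\begin{itemize}
\item[$(H_0)$] The zones cover the domain: $\overline{D_1}\cup\dots\cup\overline{D_m}=\Ob$.
\item[$(H_1)$] Some zone has a corner: near some $p\in\Omega$, it coincides with the interior of a convex polyhedral cone with vertex $p$ that contains no line.
\item[$(H_2)$] The zone $D_1$ is connected and $\overline{D_1}\subset\Omega$.
\end{itemize}

\begin{Theorem}
\label{thm:sym}
Assume $(H_2)$ and, if $n\ge3$, also $(H_1)$. Let $\alpha\in(1/2,1]$ and $T>0$. Then system \eqref{sys} is approximately controllable at time $T$ if and only if $(H_0)$ holds and $\Sym=\{\mathrm{id}\}$. Otherwise, $R_T(0)$ is not even dense in $L^2(\Omega)$.
\end{Theorem}

\begin{Theorem}
\label{thm:reach}
Assume $(H_0)$ and let $\alpha\in(1/2,1]$. There is an adapted partition $\F$ such that $X_\F\subset R_T(y_0)$ for all $T>0$ and $y_0\in X$. If $(H_1)$ also holds, then:
\begin{enumerate}
\item[(i)] $\F$ is the coarsest adapted partition, its leaves are finite, and $R_T(y_0)=X_\F$ whenever $y_0\in X_\F$;
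\item[(ii)] the system is approximately controllable on a compact set $\varGamma\subset\Ob$ if and only if no leaf meets $\varGamma$ in more than one point;
\item[(iii)] under $(H_2)$, the leaves of $\F$ are the orbits of $\Sym$.
\end{enumerate}
\end{Theorem}

We first show that $(H_0)$ is necessary. We then show how to restart the equation from a new datum, use this to construct $\F$, and finally study the geometry of adapted partitions.

\subsection{The uncovered part of the domain}

\begin{proposition}
\label{KO}
Let $x_0\in\Ob$, and suppose that the ball $B(x_0,R)$ meets no zone. There is $C=C(n,R,\kappa)$ such that every solution of \eqref{sys} satisfies
\[
y(x,T)\le C+T^{\alpha-1}\|y_0\|_\infty/\Gamma(\alpha),\qquad x\in\Ob\cap B(x_0,R/2).
\]
\end{proposition}

\begin{proof}
Put $\psi=(1-|x-x_0|^2/R^2)_+^2$ and $W=a(\psi+\delta)^{-2}$, with $0<\delta\le1$. Then $\Delta W+\kappa W\le CW^2/a$, where $C$ does not depend on $a$ or $\delta$. Convexity of $\Omega$ gives $\partial_\nu W\ge0$. Fix $a$ so large that $C/a\le1/2$ and $2W-\kappa\ge1$ for all $\delta$. Since $W=a\delta^{-2}$ on the zones, we can then choose $\delta$ so that $\mathcal Bu\le W^2/2$.

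The Neumann operator $A=\Delta+\kappa-2W$ generates a positive semigroup that is contractive in $L^\infty$. Since $-\Delta W+(2W-\kappa)W\ge\frac32W^2$ and $\partial_\nu W\geq 0$, the weak maximum principle gives $(-A)^{-1}(\frac32W^2)\le W$. Let $P_A$ be defined as $P$, with this semigroup in place of $S$. It is positive, and $\int_0^\infty P_A=(-A)^{-1}$. As $2Wy-y^2\le W^2$,
\[
y=P_A(\cdot)y_0+P_A*(2Wy-y^2+\mathcal Bu)\le t^{\alpha-1}\|y_0\|_\infty/\Gamma(\alpha)+W .
\]
Finally, $W\le4a$ on $B(x_0,R/2)$.
\end{proof}

\subsection{Restarting the equation}

From here until the proofs of the theorems, we assume $(H_0)$. Thus $\sum_i\chi_{D_i}=1$ a.e.

\begin{Lemma}
\label{reduce}
The set $R_T(f)$ is the closure of the set of final states of \eqref{ext} with datum $f$.
\end{Lemma}

\begin{proof}
The choice $q=\kappa$ gives \eqref{sys}. Conversely, by Lemma~\ref{stab}, it suffices to consider $q=\kappa-2c$ with $c\in C_c^\infty(0,T)$. Then $y=z+c$ solves \eqref{sys} with $u_i=v_i+{}^{RL}\mathrm D^\alpha_{0^+}c-\kappa c+c^2$, and $y(T)=z(T)$.
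\end{proof}

The next lemma converts a source into a Riemann--Liouville datum of any size.

\begin{Lemma}
\label{kick}
Let $\alpha<1$, $h\in C([0,T];X)$ and $\Lambda>0$. Every final state of \eqref{ext} with datum $\Lambda h(0)$ and source $h$ is a limit of final states with datum $0$ and source $h$.
\end{Lemma}

\begin{proof}
Let $(q,v)$ be the given controls. For large $M$, put $\gamma=M^{1/\alpha}$ and
\[
\varphi(t)=M\int_0^tp_M=E_\alpha(Mt^\alpha)-1 .
\]
The asymptotics of the Mittag-Leffler functions give, uniformly in $M$,
\[
C^{-1}e^{\gamma t}\le1+\varphi(t)\le Ce^{\gamma t},\qquad p_M(t)\le C(t^{\alpha-1}+\gamma^{1-\alpha})e^{\gamma t}.
\]
Define $\tau$ by $\int_0^\tau\varphi=\Lambda$. Since $\varphi\ge Mt^\alpha/\Gamma(1+\alpha)$, we have $\tau\to0$ as $M\to\infty$. The lower exponential bound then gives $e^{\gamma\tau}\le C\gamma$. We use the controls $(M,0)$ on $(0,\tau)$ and $(q,v)$ on $(\tau,T)$.

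On $(0,\tau)$ the equation is $z=P_M*h-P_M*z^2$. In the norm $|z|=\sup_{t<\tau}e^{-\gamma t}\|z(t)\|$, we have $|P_M*h|\le C/M$. The Laplace transform of $p_M$ at $2\gamma$ gives
\[
\|P_M*(z\tilde z)(t)\|\le\frac{e^{2\gamma t}}{(2^\alpha-1)M}|z|\,|\tilde z|,
\qquad\text{so}\qquad |P_M*(z\tilde z)|\le\frac{C\gamma}{M}|z|\,|\tilde z|.
\]
Because $\gamma/M^2=\gamma^{1-2\alpha}\to0$, the contraction principle yields a solution with $|z|\le C/M$. It satisfies
\[
\|MP_M*z^2\|_{L^1(0,\tau;X)}\le Ce^{2\gamma\tau}/(\gamma M^2)\le C\gamma^{1-2\alpha}\to0 .
\]

Let $g$ belong to the domain of $\Delta$ in $X$, and regard it as constant in time. The resolvent identity gives $MP_M*g-\varphi g=P_M*(\varphi\Delta g)$. The norm of this function is at most $C(t^\alpha+\gamma^{1-\alpha}t)e^{\gamma t}\|\Delta g\|$. Its integral over $(0,\tau)$ is therefore $O(\tau^\alpha+\gamma^{1-\alpha}\tau)$, which tends to $0$ because $\tau=O(\gamma^{-1}\log\gamma)$. Also,
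\[
\|MP_M*(h-g)\|_{L^1(0,\tau;X)}\le\Lambda\sup_{[0,\tau]}\|h-g\|.
\]
Taking $g$ close to $h(0)$, we conclude that $F_M=Mz\chi_{(0,\tau)}$ satisfies $F_M-\varphi\chi_{(0,\tau)}h(0)\to0$ in $L^1(0,T;X)$. By continuity of translations, $P*F_M\to\Lambda P(\cdot)h(0)$ in $Y_T$.

Now apply Lemma~\ref{stab} with $w=P*(F_M+h+\chi_{(\tau,T)}\mathcal Bv)$ and coefficient $q\chi_{(\tau,T)}$. For large $M$ we obtain a solution on $[0,T]$, and its final state converges to the given one. By uniqueness it equals $z$ on $(0,\tau)$. It therefore solves \eqref{ext} with datum $0$ and the chosen controls.
\end{proof}

\begin{Lemma}
\label{restart}
Let $\alpha<1$ and $s>0$. Let $z_j$ solve \eqref{ext} on $[0,s_j]$, $s_j\le s/2$, with datum $f_j$. Suppose that, for some numbers $\Lambda_j>0$,
\[
\|z_j\|_{L^1(0,s_j;X)}\to0,\qquad \Lambda_j\int_0^{s_j}k(s-\sigma)z_j(\sigma)\,d\sigma\to g\quad\text{in }X .
\]
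Then $R_T(g)\subset\overline{\bigcup_jR_{T+s}(f_j)}$ for every $T>0$.
\end{Lemma}

\begin{proof}
Put $h_j(t)=\int_0^{s_j}k(s+t-\sigma)z_j(\sigma)\,d\sigma$. Then $h_j\to0$ in $C([0,T];X)$ and $\Lambda_jh_j(0)\to g$. By Lemmas~\ref{stab} and~\ref{kick}, every element of $R_T(g)$ is approximated by final states with datum $0$ and source $h_j$, for large $j$. It remains to show that, for fixed $j$, these states lie in $R_{T+s}(f_j)$.

Continue $z_j$ on $(s_j,s)$ with $q=-M$ and $v=0$. By Lemma~\ref{memory}, the shifted continuation must solve $z=P_{-M}*(h-z^2)$, where $\|h(t)\|\le Ct^{-\alpha}$. We have
\[
\int_0^\infty p_{-M}=1/M,\qquad p_{-M}*t^{-\alpha}=\Gamma(1-\alpha)E_\alpha(-Mt^\alpha).
\]
For large $M$, contraction in the uniform norm gives a solution with $\|z(t)\|\le CE_\alpha(-Mt^\alpha)+C/M$. This tends to $0$ boundedly and pointwise as $M\to\infty$. After time $s$, the source in Lemma~\ref{memory} is $h_j$ plus the contribution of $(s_j,s)$. That contribution is at most $Ct^{-\alpha}$ and tends to $0$ for each $t>0$. Dominated convergence and Lemma~\ref{stab} finish the proof.
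\end{proof}

For $t\ge0$, we define the set of data that can be prepared from rest in time $t$:
\[
\G_t=\{g\in X:\ R_T(g)\subset R_{T+t'}(0)\text{ for all }T>0,\ t'>t\}.
\]
These sets are closed by Lemma~\ref{stab}. They increase with $t$ and satisfy $\G_t=\bigcap_{t'>t}\G_{t'}$. Also $0\in\G_0$, because one can wait at rest.

\begin{proposition}
\label{ops}
Let $t\ge0$ and $f\in\G_t$.
\begin{enumerate}
\item[(a)] $\lambda f\in\G_t$ for all $\lambda>0$.
\item[(b)] $S(s)(f+b)\in\G_{t+s}$ for all $s>0$ and $b\in\mathcal B(\mathbb R^m)$.
\item[(c)] There are $c,C,\varepsilon>0$, depending only on $\alpha$, such that if $\|f\|\le\varepsilon$, then $\G_t$ contains an element within $C\|f\|^3$ of $f-cf^2$.
\end{enumerate}
Moreover, $\G_0\subset R_T(y_0)$ for all $T>0$ and $y_0\in X$.
\end{proposition}

\begin{proof}
Call a solution of \eqref{ext} \emph{free} if $q=0$ and $v=0$. Put $P^s(\sigma)=s^{1-\alpha}P(s\sigma)$. Then $\|P^s(\sigma)\|\le p_0(\sigma)$, and $P^s(\sigma)\to p_0(\sigma)I$ strongly as $s\to0$. In particular, the estimates in Lemma~\ref{stab} hold for $P^s$ uniformly in $s$.

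\emph{The case $\alpha<1$.} In Lemma~\ref{restart}, if all $f_j$ lie in $\G_t$, then $g\in\G_{t+s}$. When $s_j\to0$, any $s>0$ is allowed. Hence, for data $f_j\in\G_t$,
\begin{equation}
\label{short}
s_j\to0,\quad \eta_j\downarrow0,\quad \|z_j\|_{L^1}=O(\eta_j),\quad \eta_j^{-1}\int_0^{s_j}z_j\to g\qquad\text{imply}\qquad g\in\G_t .
\end{equation}

(a) The free solution with datum $f$ satisfies $\|P*z^2\|_{L^1(0,s)}\le Cs^\alpha\|z\|_{L^2(0,s)}^2=o(s^\alpha)$. Thus $\|z\|_{L^1(0,s)}=O(s^\alpha)$ and $s^{-\alpha}\int_0^sz\to f/\Gamma(1+\alpha)$. Apply \eqref{short}.

(b) On $[0,s]$, use the datum $\eta f$, with $q=0$ and $\mathcal Bv=\eta b$. By Lemma~\ref{stab}, $z/\eta\to P(\cdot)f+P*b$ as $\eta\downarrow0$. Apply Lemma~\ref{restart} at time $2s$. After normalizing, and rescaling $b$, formula \eqref{sub} gives
\begin{equation}
\label{J}
J_sf+J_s'b\in\G_{t+2s},\qquad J_s=\int S(s^\alpha\theta)\,\mu(d\theta),\quad J_s'=\int S(s^\alpha\theta)\,\mu'(d\theta).
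\end{equation}
By homogeneity of $k$, the probability measures $\mu,\mu'$ do not depend on $s$. The mean $\bar\mu$ of $\mu$ is finite and positive. Given $\theta>0$, define $s_j$ by $\bar\mu s_j^\alpha=\theta/j$. Chernoff's product formula \cite[Section III.5]{EN} gives $(J_{s_j})^jf\to S(\theta)f$, while the total time $2js_j$ tends to $0$. Hence $S(\theta)\G_t\subset\G_t$ for every $t$. Applying $S(\theta)$ to \eqref{J} and letting $s\to0$ gives $S(\theta)(f+b)\in\G_t$.

(c) Let $z$ be the free solution with datum $\Gamma(1+\alpha)s^{1-2\alpha}f$, and put $\zeta(\sigma)=s^\alpha z(s\sigma)$. Then
\[
\zeta=\Gamma(1+\alpha)P^s(\cdot)f-P^s*\zeta^2\quad\text{on }(0,1).
\]
For small $\|f\|$, this is solved by contraction in $L^2(0,1;X)$, uniformly in $s$. As $s\to0$, the solution converges to the small solution of $\zeta_0=\alpha\sigma^{\alpha-1}f-\mathrm I^\alpha\zeta_0^2$. One iteration gives
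\[
\int_0^1\zeta_0=f-cf^2+O(\|f\|^3),\qquad c=\alpha^2\int_0^1\mathrm I^\alpha(\sigma^{2\alpha-2})\,d\sigma>0 .
\]
Apply \eqref{short} with $\eta=s^{1-\alpha}$.

\emph{The case $\alpha=1$.} Here $z(s)\in\G_{t+s}$ for every solution with datum in $\G_t$. For (a), take $q=s^{-1}\log\lambda$, $v=0$, and let $s\to0$. For (b), take the datum $\eta f$, $q=0$ and $\mathcal Bv=\eta\sigma^{-1}\chi_{(0,\sigma)}b$. Then $z(s)/\eta\to S(s)(f+b)$ as first $\eta\to0$ and then $\sigma\to0$. For (c), the free solution with datum $f/s$ satisfies $sz(s)\to f/(1+f)$.

\emph{The last assertion.} Let $f\in\G_0$, and let $z$ be the free solution with datum $f_s=\Gamma(\alpha)s^{1-\alpha}f\in\G_0$. Then $\zeta=z(s\,\cdot)$ solves $\zeta=\Gamma(\alpha)P^s(\cdot)f-s^\alpha P^s*\zeta^2$ in $Y_1$, so $z(s)\to f$. For small $s$ we have $z(s)\in R_s(f_s)\subset R_{T/2}(0)$. Hence $f\in R_{T/2}(0)$.

Finally, $R_{T/2}(0)\subset R_T(y_0)$. For $\alpha<1$, this is Lemma~\ref{restart} for the free solution with datum $y_0$, with $s_j\to0$ and $\Lambda_j=1$. For $\alpha=1$, take $q=-M$ and $v=0$ on $(0,T/2)$, so that $z(T/2)\to0$ as $M\to\infty$, and use Lemma~\ref{stab}.
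\end{proof}

\subsection{Construction of the partition}

\begin{Lemma}
\label{space}
There is a closed subspace $V\subset L^2(\Omega)$ that contains every $\chi_{D_i}$, is invariant under $S$, satisfies $V\cap X\subset\G_0$, and has the following property: if $\chi_E\in V$, then $\chi_EV\subset V$.
\end{Lemma}

\begin{proof}
Let $\mathcal C$ be the set of $a\in L^2(\Omega)$ such that
\[
S(s)(g+\lambda a)\in\G_{t+s}\qquad\text{for all }t\ge0,\ g\in\G_t,\ s>0,\ \lambda\ge0 .
\]
It is a closed cone. If $a,b\in\mathcal C$ and $0<\sigma<s$, two successive applications of the definition give $S(s)(g+\lambda a)+\lambda S(\sigma)b\in\G_{t+s}$. Letting $\sigma\to s$ shows that $a+b\in\mathcal C$. Thus $V=\mathcal C\cap(-\mathcal C)$ is a closed subspace. It contains each $\chi_{D_i}$ by Proposition~\ref{ops}(b). Letting $s\to0$ gives
\begin{equation}
\label{transl}
\G_t+(V\cap X)\subset\G_t ,
\end{equation}
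and in particular $V\cap X\subset\G_0$.

Let $a\in V$. Repeated application of the definition gives $S(s)g+\sum_j\lambda_jS(\sigma_j)a\in\G_{t+s}$ for any finite family of $\lambda_j\in\mathbb R$ and $\sigma_j\in(0,s)$. By analyticity and the Hahn--Banach theorem, the closed span in $X$ of $\{S(\sigma)a:0<\sigma<s\}$ contains $S(s+\theta)a$ for every $\theta>0$. Hence $S(\theta)a\in V$.

Now let $a\in V\cap X$ and $g\in\G_t$. Apply Proposition~\ref{ops}(c) to $\lambda^{-2}(g+\lambda a)$, multiply by $\lambda^2$, and subtract $\lambda a$ using \eqref{transl}. We find an element of $\G_t$ of the form
\[
g-c\lambda^{-2}(g+\lambda a)^2+O(\lambda^{-1}).
\]
Letting $\lambda\to\infty$ gives $g-ca^2\in\G_t$. This holds for all multiples of $a$, so $-a^2\in\mathcal C$. The same follows for $a\in V\cap L^\infty$, on approximating $a$ by $S(\theta)a$.

If $\chi_E\in V$ and $a\in V\cap L^\infty$, then
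\[
\frac{\chi_E-(\chi_E\pm\delta a)^2}{2\delta}=\mp\chi_Ea-\frac\delta2a^2\in\mathcal C\qquad(\delta>0).
\]
Letting $\delta\to0$ gives $\chi_Ea\in V$. Since $V\cap L^\infty$ is dense in $V$, the proof is complete.
\end{proof}

\begin{proposition}
\label{lower}
There is an adapted partition $\F$ with $X_\F\subset\G_0$.
\end{proposition}

\begin{proof}
Since $1\in V$, Lemma~\ref{space} shows that $\mathfrak S=\{E\subset\Omega:\chi_E\in V\}$ is a $\sigma$-algebra. The orthogonal projection $\Pi$ onto $V$ commutes with the self-adjoint operators that preserve $V$. It therefore commutes with $\chi_E$ for $E\in\mathfrak S$, with $S(t)$, and hence with $\cos(t\sqrt{-\Delta})$.

Let $E\in\mathfrak S$ be open and nonempty. By Lemma~\ref{wave}, $\Pi$ preserves $L^2(E^r)$, so it commutes with $\chi_{E^r}$. Thus $\chi_{E^r}=\chi_{E^r}\Pi1=\Pi\chi_{E^r}\in V$. This means that $d(\cdot,E)$ is $\mathfrak S$-measurable.

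Let $\mathcal A$ be the closed algebra of functions in $C(\Ob)$ that are $\mathfrak S$-measurable on $\Omega$. Then $\mathcal A\subset V$. Define $\F$ by putting two points in the same leaf when $\mathcal A$ does not separate them. Each $\overline{D_i}$ is saturated, since $d(\cdot,D_i)\in\mathcal A$. As $\mathcal A$ is separable, every leaf $L$ is the zero set of some nonnegative $a\in\mathcal A$. The functions $d(\cdot,\Omega\cap\{a<\varepsilon\})$ belong to $\mathcal A$ and converge to $d(\cdot,L)$. So $\F$ is equidistant. By the Stone--Weierstrass theorem, $\mathcal A$ contains every continuous function that is constant on leaves. Hence $X_\F\subset V\cap X\subset\G_0$.
\end{proof}

\subsection{Geometry of adapted partitions}

In this subsection $\F$ is any adapted partition. We write $L_x$ for the leaf of $x$, and $x\sim x'$ if $L_x=L_{x'}$. Equidistance gives a lifting property:
\begin{equation}
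\label{lift}
\text{if }x\sim x'\text{ and }z\in\Ob,\text{ then there is }z'\sim z\text{ with }|z'-x'|\le|z-x| .
\end{equation}
The distance to a saturated set is constant on leaves, so the closure of such a set is saturated. We call $\F$ \emph{discrete} if some open ball in $\Omega$ meets each leaf at most once.

Let $F$ be closed, nonempty and saturated. Call $x\in\Ob\setminus F$ \emph{extendable} if $d(z,F)=d(x,F)+|z-x|$ for some $z\in\Ob\setminus\{x\}$. Let $Z(F)$ be the set of points of $\Ob\setminus F$ that are not extendable. By \eqref{lift} and the triangle inequality, $Z(F)$ is saturated. An extendable point has only one nearest point in $F$, since that point must lie on the ray from $z$ through $x$.

\begin{Lemma}
\label{corner}
Under $(H_1)$, every adapted partition is discrete.
\end{Lemma}

\begin{proof}
Let $D_i$ have a corner at $p$, and let $C_k$ be the union of the closed $k$-dimensional faces of the cone. We claim that, for $0\le k\le n-1$, some closed saturated set $F_k$ coincides with $C_k$ near $p$. Take
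\[
F_{n-1}=\overline{D_i}\cap\bigcup_{j\ne i}\overline{D_j},\qquad F_{k-1}=F_k\cap\overline{Z(F_k)} .
\]
The claim for $k=n-1$ follows from $(H_0)$. Suppose that it holds for some $k\geq1$, and work near $p$. Near a relative interior point of a $k$-face, $F_k$ is an affine subspace, so nearby points outside $F_k$ are extendable. Near a relative interior point $x$ of a $(k-1)$-face, $F_k$ is a cone with vertex $x$. This cone is not convex, because at least two $k$-faces with different affine hulls meet there. By Lemma~\ref{metric}(ii) and dilation, points with two nearest points in $F_k$ accumulate at $x$. This proves the claim for $k-1$.

Choose a flag of faces $\{p\}=\Phi_0\subset\dots\subset\Phi_n$. Take orthonormal coordinates centred at $p$, with the $k$th axis orthogonal to $\Phi_{k-1}$ and pointing into $\Phi_k$. Fix a point $\xi$ by choosing $\xi_1,\dots,\xi_n>0$ successively, each small enough. Near $\xi$, the nearest point of $F_k$ lies in the relative interior of $\Phi_k$, so
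\[
d(x,F_k)^2=x_{k+1}^2+\dots+x_n^2,\qquad 0\le k\le n-1 .
\]
These functions are constant on leaves and separate the points near $\xi$.
\end{proof}

The geometric part of the next lemma is an elementary counterpart, for convex bodies, of the description of discrete submetries in \cite{Lan}.

\begin{Lemma}
\label{average}
Let $\F$ be discrete. There are an integer $N$ and an open saturated set $O\subset\Omega$ of full measure with the following properties.
\begin{enumerate}
\item[(i)] Every leaf has at most $N$ points, and every leaf in $O$ has exactly $N$.
\item[(ii)] For each $x\in O$ there are rigid motions $g_1,\dots,g_N$ such that $L_z=\{g_1z,\dots,g_Nz\}$ for $z$ near $x$.
\item[(iii)] The average $Qf(x)=N^{-1}\sum_{z\in L_x}f(z)$ is an orthogonal projection of $L^2(\Omega)$ that commutes with $S(t)$.
\item[(iv)] $R_T(y_0)\subset X_\F$ for all $y_0\in X_\F$.
\end{enumerate}
\end{Lemma}

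\begin{proof}
Suppose that $\overline B(x,3\rho)\subset\Omega$ meets each leaf at most once, and put $B=\overline B(x,\rho)$. Then $d(L_z,L_w)=|z-w|$ for $z,w\in B$. Given $x'\sim x$, use \eqref{lift} to choose $g(z)\in L_z\cap\overline B(x',\rho)$ for each $z\in B$. The map $g$ does not decrease distances. By Lemma~\ref{metric}(i), it is an isometry onto $\overline B(x',\rho)$, hence the restriction of a rigid motion. In particular, this ball lies in $\Ob$ and contains no other point of $L_x$. So $L_x$ is finite, say with $N$ points. By \eqref{lift}, the corresponding motions satisfy $L_z=\{g_1z,\dots,g_Nz\}$ on $B$.

Let $L$ be any leaf. Choose an interior point $z$ of $B$, outside $L$, at which $d(\cdot,L)$ is differentiable. This function is then differentiable at each $g_jz$, so each $g_jz$ has a unique nearest point in $L$. By equidistance, every point of $L$ arises in this way. Thus $\#L\le N$.

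Put $O=\{x\in\Omega:\#L_x=N\}$. If $x\in O$, a leaf passing near $x$ has a point near each point of $L_x$, and so exactly one near $x$. The first paragraph therefore applies at $x$. This shows that $O$ is open and saturated, and proves (i) and (ii).

Fix $x_0\in O$. The set $Z(L_{x_0})$ lies in the union of $\partial\Omega$ and finitely many hyperplanes. If $x\notin L_{x_0}\cup Z(L_{x_0})$, the nearest point map $L_x\to L_{x_0}$ is well defined and onto. It is therefore a bijection, and it moves points by at most $|x-x_0|$. In particular, $O$ has full measure.

By (ii), $Q$ is an orthogonal projection that preserves integrals. Let $f$ be Lipschitz. The bijections above give $|Qf(x)-Qf(x_0)|\le\mathrm{Lip}(f)|x-x_0|$ for a.e.\ $x$, and by continuity for all $x,x_0\in O$. So $Qf$ has a Lipschitz extension to $\Ob$. By (ii), $|\nabla Qf|^2\le Q(|\nabla f|^2)$ a.e. By density, $Q$ preserves $H^1(\Omega)$ and does not increase the Dirichlet integral. If $a,b\in H^1(\Omega)$ satisfy $Qa=a$ and $Qb=0$, it follows that $\|\nabla a\|_{L^2}\le\|\nabla(a+\lambda b)\|_{L^2}$ for all real $\lambda$. Hence $\int\nabla a\cdot\nabla b=0$. Thus $Q$ reduces the Neumann form, which proves (iii).

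By \eqref{lift} and continuity, $X_\F=X\cap\operatorname{Ran}Q$. This closed subalgebra is preserved by $P(t)$. It also contains $(P*\mathcal Bu)(t)$, because $Q\chi_{D_i}=\chi_{D_i}$. A solution is obtained by contraction on successive short intervals, so it stays in $X_\F$ if $y_0\in X_\F$.
\end{proof}

\begin{Lemma}
\label{group}
Assume $(H_2)$. If $\F$ is discrete, then each leaf is contained in an orbit of $\Sym$.
\end{Lemma}

\begin{proof}
The range of $Q$ is spanned by Neumann eigenfunctions, which belong to $X_\F$ and are analytic in $\Omega$. They separate the leaves: $S(t)d(\cdot,L)$ is a uniformly convergent series of them and tends uniformly to $d(\cdot,L)$ as $t\to0$. Take $x\in O\cap D_1$, and let $g$ be one of the motions $g_1,\dots,g_N$ at $x$. Analytic continuation on the convex set $\Omega\cap g^{-1}\Omega$ gives $gz\sim z$ throughout that set.

Consequently, $\overline{D_1}\cap g^{-1}\Omega=\overline{D_1}\cap g^{-1}\overline{D_1}$. This set is nonempty, and is both open and closed in $\overline{D_1}$. So $g\overline{D_1}\subset\overline{D_1}$, with equality by Lemma~\ref{metric}(i). Therefore every $g_j$ fixes the barycentre $x_0\in\Omega$ of $\overline{D_1}$. For almost every $z$ near $x_0$, the $N$ points $g_jz$ are distinct and hence exhaust $L_z$. Letting $z\to x_0$ and using \eqref{lift}, we obtain $L_{x_0}=\{x_0\}$. Thus $|\cdot-x_0|$ is constant on leaves.

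Let $z\in\Ob\setminus\{x_0\}$, and take $w\ne x_0$ on the segment $[x_0,z]$, close to $x_0$. Since $gw\sim w$, there is $z'\sim z$ with $|z'-gw|\le|z-w|$. Then
\[
|z'-x_0|=|z-x_0|\ge|z'-gw|+|gw-x_0| ,
\]
which forces $z'=gz$. So $g$ maps $\Ob$ and every leaf into itself, and hence $g\in\Sym$. We now have $L_z=\{g_1z,\dots,g_Nz\}$ for almost every $z$, and by \eqref{lift} for every $z$.
\end{proof}

In the plane, the following lemma takes the place of $(H_1)$.

\begin{Lemma}
\label{plane}
Let $n=2$ and assume $(H_2)$. If $\F$ is not discrete, then $\Sym$ contains a reflection.
\end{Lemma}

\begin{proof}
We use two results of Lytchak \cite[Propositions 4.4 and 9.1]{Lyt}, recalled in \cite[Section 3]{Lan}. The space of leaves of an equidistant partition of an Alexandrov space, such as $\Ob$, is an Alexandrov space. If the two spaces have the same dimension, then the leaves are discrete sets.

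In the latter case our leaves are finite. By Baire's theorem, one of the closed sets $\{x:\#L_x\le k\}$ then contains a ball. Near a point of this ball where $\#L_x$ is largest, each leaf occurs at most once, contrary to the assumption. The space of leaves is not a point either, so it is a segment or a circle. A map onto a circle would lift to a continuous open map $\Ob\to\mathbb R$, which is impossible at a maximum. Hence the leaves are the level sets of a function $r:\Ob\to[0,\ell]$ with $d(x,\{r=a\})=|r(x)-a|$. They are nowhere dense.

For $a\in[0,\ell]$, let $\delta>0$ be the distance from $a$ to $\{0,\ell\}\setminus\{a\}$. We shall use the following fact.

\smallskip\noindent
$(*)$ \emph{Let $U$ be relatively open in $\Ob$, with relative boundary in $\{r=a\}$, and let $p\in\overline U\cap\{r=a\}$. There is $z\in\Ob$ such that $|z-p|=|r(z)-a|=\delta$ and $B(z,\delta)\cap\Ob\subset U$.}
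\smallskip

Indeed, take $x_j\in U$ tending to $p$ with $r(x_j)\ne a$. Let $z_j$ be a nearest point to $x_j$ on the level $a\pm\delta$, with the sign of $r(x_j)-a$. The convex set $B(z_j,\delta)\cap\Ob$ contains $x_j$ and misses $\{r=a\}$, so it lies in $U$. Any limit point $z$ of $(z_j)$ works. Note that $|r(x)-a|=|x-p|$ on $[p,z]$.

\emph{Step 1: $r$ is constant on $\partial\Omega$.} Put $t_0=d(D_1,\partial\Omega)$. For $0\le t<t_0$, let $U_t$ be the component of $\{x\in\Ob:d(x,D_1)>t\}$ that contains $\partial\Omega$. Its relative boundary $\Sigma_t\subset\Omega$ is connected, because $\{d(\cdot,D_1)\le t\}$ is connected and the closed disc is unicoherent. The set $\Sigma_0$ lies in $\overline{D_1}\cap\bigcup_{j>1}\overline{D_j}$, which is saturated and null, so that its image under $r$ contains no interval. Thus $r$ is constant on $\Sigma_0$.

Suppose that $r=a$ on $\Sigma_t$, and let $x\in\Sigma_{t+\varepsilon}$ with $0<\varepsilon<\min(\delta,t_0-t)$. Let $w\in\overline{D_1}$ be nearest to $x$, and let $p\in[x,w]$ satisfy $|p-x|=\varepsilon$. Then $p\in\Sigma_t$. Some open disc with $p$ on its boundary misses $U_t$: take $B(w,t)$ if $t>0$, and apply $(*)$ to $\Ob\setminus\overline{U_0}$ if $t=0$. Both $B(x,\varepsilon)$ and the disc $B(z,\delta)$ given by $(*)$ for $U_t$ must be externally tangent to this disc at $p$. Hence $x\in[p,z]$ and $|r(x)-a|=\varepsilon$. By connectedness, $r$ is constant on $\Sigma_{t+\varepsilon}$. This property also passes to increasing limits of $t$, since $\Sigma_{t'}$ lies within $t'-t$ of $\Sigma_t$ for $t'>t$. So it holds for all $t<t_0$.

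Put $U_*=\bigcap_{t<t_0}U_t$, which is closed and contains $\partial\Omega$, and put $\Sigma_*=U_*\cap\{d(\cdot,D_1)=t_0\}$. The same limit shows that $r$ is constant on $\Sigma_*$. The set $U=U_*\setminus\Sigma_*$ is relatively open, with relative boundary in $\Sigma_*$. The connected set $\partial\Omega$ meets $\Sigma_*$. If it also met $U$, there would be a point $p\in\partial\Omega\cap\Sigma_*\cap\overline U$. Let $w\in\overline{D_1}$ be nearest to $p$. The disc $B(w,t_0)\subset\Omega$ misses $U$, so the point $z$ in $(*)$ would lie on the outward normal at $p$, outside $\Ob$. Thus $\partial\Omega\subset\Sigma_*$.

\emph{Step 2: the shape of $\Omega$.} Let $R$ be the inradius, and consider the convex sets $\Omega_t=\{x\in\Omega:d(x,\partial\Omega)>t\}$ for $0\le t<R$. Suppose that $r=a$ on $\partial\Omega_t$. By $(*)$, every $p\in\partial\Omega_t$ has an inner tangent disc $B(z,\delta)$. Let $0<\varepsilon<\delta$. Then $\overline{\Omega_t}=\overline{\Omega_{t+\varepsilon}}+\overline B(0,\varepsilon)$, and every point of $\partial\Omega_{t+\varepsilon}$ lies on one of the segments $[p,z]$, at distance $\varepsilon$ from $p$. So $r$ is constant on this connected curve. Continuing as in Step 1, we find that $r$ is constant on every $\partial\Omega_t$ and that $\Ob=\overline{\Omega_t}+\overline B(0,t)$.

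Letting $t\to R$ gives $\Ob=K+\overline B(0,R)$, where $K=\bigcap_t\overline{\Omega_t}$ is a point or a segment. The reflection in a line containing $K$ preserves $\Omega$ and each $\partial\Omega_t$. It therefore preserves $r$, and hence each $\overline{D_i}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Let $\F$ be given by Proposition~\ref{lower}. Proposition~\ref{ops} gives $X_\F\subset R_T(y_0)$. Now assume $(H_1)$. By Lemmas~\ref{corner} and~\ref{average}, the leaves are finite and $R_T(y_0)=X_\F$ for $y_0\in X_\F$. For any other adapted partition $\F'$, the same lemmas give $X_\F=R_T(0)\subset X_{\F'}$. Since $X_\F$ contains the distance to each leaf of $\F$, the partition $\F'$ refines $\F$. This proves (i).

If no leaf meets $\varGamma$ twice, then the unital algebra $X_\F$ separates the points of $\varGamma$, and the Stone--Weierstrass theorem gives controllability on $\varGamma$. Otherwise, all states in $R_T(0)$ take equal values at two fixed points of $\varGamma$. This proves (ii).

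The orbits of $\Sym$ form an adapted partition, so they refine $\F$. Under $(H_2)$, Lemma~\ref{group} gives the reverse refinement. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
If $(H_0)$ fails, Proposition~\ref{KO} bounds all elements of $R_T(0)$ from above on a fixed open set. If $\Sym$ contains some $g\ne\mathrm{id}$, uniqueness of solutions shows that all elements of $R_T(0)$ are invariant under $g$. In both cases $R_T(0)$ is not dense in $L^2(\Omega)$.

Conversely, assume $(H_0)$ and $\Sym=\{\mathrm{id}\}$. The partition $\F$ of Theorem~\ref{thm:reach} is discrete, by Lemma~\ref{plane} if $n=2$ and by Lemma~\ref{corner} if $n\ge3$. By Lemma~\ref{group}, its leaves are single points. Hence $R_T(y_0)\supset X_\F=X$ for every $y_0\in X$.
\end{proof}

It follows that the least number of zonal actuators giving approximate controllability is exactly two, on every bounded convex domain of dimension $n\ge2$. A single zone either violates $(H_0)$ or produces only spatially constant states from rest. For two zones, let $D_1$ be an open simplex with pairwise different edge lengths and closure in $\Omega$, and let $D_2=\Omega\setminus\overline{D_1}$. The simplex may be arbitrarily small and placed anywhere.

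\section{Examples}
\label{sec:4}

\subsection{Example 1: An Asymmetric Zone}

Take the geometry of \cite[Section 4.1]{TET}: $\Omega=(0,\pi)^2$, $D_1=(0.5,1)\times(0.7,1)$ and $\varGamma=\{0\}\times[0,0.5]$. With this actuator alone, Proposition~\ref{KO} bounds the final trace on $\varGamma$ from above, independently of the control. Particular targets may be approached, but the system is not approximately controllable on $\varGamma$.

Add the zone $D_2=\Omega\setminus\overline{D_1}$. No nontrivial symmetry of the square fixes the centre of $D_1$. By Theorem~\ref{thm:sym}, the system is now approximately controllable on the whole square and on every boundary region, in any time.

This fails if the quadratic term is deleted. Starting from rest, the projection of the linear solution on an eigenspace stays in the span of the projections of the $m$ actuator profiles. The multiplicities of the eigenvalues $j^2+k^2$ are unbounded, so no finite $m$ suffices.

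\subsection{Example 2: A Symmetric Zone}

In the same square, take $D_1=(0.5,1)^2$ and $D_2=\Omega\setminus\overline{D_1}$. Now $\Sym$ is generated by the exchange of the two coordinates. By Theorem~\ref{thm:reach},
\[
R_T(0)=\{f\in X:\ f(x_1,x_2)=f(x_2,x_1)\}.
\]
The system is approximately controllable on each closed side of the square, but not on the whole boundary.

\subsection{Example 3: A Disconnected Zone}

Let $\Omega=(0,3)\times(0,1)$. Take an open scalene triangle with closure in $(0,1)^2$, reflect it in $x_1=1$, and reflect the result in $x_1=2$. Let $D_1$ be the union of the three triangles, and let $D_2=\Omega\setminus\overline{D_1}$. Every element of $\Sym$ preserves the middle triangle, so $\Sym=\{\mathrm{id}\}$. However, the fibres of $x\mapsto(d(x_1,2\mathbb Z),x_2)$ form a nontrivial adapted partition. By Theorem~\ref{thm:reach}, the system is not approximately controllable. Connectedness therefore cannot be dropped from $(H_2)$.

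\section{Conclusion}
\label{sec:5}

Under the hypotheses of Theorem~\ref{thm:sym}, covering and asymmetry of the zones are necessary and sufficient for global approximate controllability of the logistic equation. The criterion does not involve the spectrum, the time horizon, or the order $\alpha\in(1/2,1]$. For covering zones with a corner, the coarsest adapted partition also decides controllability on each compact interior or boundary region.

Several questions remain. For $n\ge3$ and zones without a corner, Theorem~\ref{thm:reach} gives only a sufficient condition: the zones cover the domain and admit no nontrivial adapted partition. We have not treated nonconvex domains, or regional controllability inside zones that do not cover the domain. Finally, our construction uses large controls and states of both signs. It gives no estimate of the cost and does not address the constraint $y\ge0$.

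\end{document}
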